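# An exponential sample gap between soft ascent-descent and single-example flooding at small step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft ascent-descent (SoftAD), due to Holland and Nakatani, replaces the hard ascent-descent switch of flooding by a smooth one. In their experiments it matches the accuracy of flooding and has a smaller loss generalization gap and model norm. Can these findings become general guarantees? We give an example in which all three fail. It uses the logistic loss with a fixed threshold in $(0,\log 2)$, a diagonal linear network initialized at unit scale, and a label equal to one of $d$ random bits. With single-example updates and a generic step size $\alpha\le d^{-3}$, flooding reaches zero test error, vanishing gap and bounded norm from $O(\log d)$ examples. SoftAD, with any batch size and any step sizes up to $1/(4d)$, stays near chance unless it has $\Omega(d)$ examples. For a switch of width $\sigma\le1$, put $K=\sigma/\alpha$. For single-example updates and $\log d\le K\le d^{1/10}$, we prove that $\Omega(K\log d)$ examples are necessary. When the step size is also small and generic and $K\gg\log d$, this order is attained, and we find the limiting learning curve with exact constants.

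## 1 Introduction

An overparameterized model can reach a given training loss in many ways, and its test performance depends on which of them the optimizer finds. Flooding (Ishida et al., 2020) influences this choice by reversing the gradient whenever the training loss falls below a threshold $\theta$. The iterates then oscillate around the threshold indefinitely.

Holland and Nakatani (2023) proposed SoftAD as a more stable alternative. It applies the threshold to each example and replaces the sign function by a smooth truncator, so that examples near the threshold produce small updates. Smoothness gives SoftAD cleaner stationarity guarantees. In their experiments it is also as accurate as flooding, with a smaller loss gap and a smaller norm. They suggest that damping borderline examples causes this regularization, and leave a formal account open.

In this work we ask how far such an account can go. On a simple sparse classification problem, we show that the oscillation is the source of regularization, and we measure how much data it costs to damp it. For a fixed threshold $\theta\in(0,\log 2)$, the results are as follows.

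- Single-example flooding with a small generic step size learns from $O(\log d)$ examples (Proposition 3).
- Every soft switch needs $\Omega(d)$ examples when the step size is at most $1/(4d)$ times its width. This holds for all batch sizes, schedules and stopping times (Proposition 4).
- Larger steps and narrower switches obey a trade-off. If the ratio $K$ of width to step size lies in $[\log d,d^{1/10}]$, single-example updates need $\Omega(K\log d)$ examples (Proposition 6).
- For small generic steps and $\log d\ll K\le d^{1/10}$, SoftAD attains this order. Its test error drops from $1/2$ to $0$ at an explicit sample size, and its limiting gap and norm have closed forms (Proposition 8).

The closest earlier results obtain sparsity from injected label noise, or give generalization upper bounds for dynamically stable minima. To our knowledge, none separates two ascent-descent rules or determines the sample cost of softening the switch.

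We set up the example in §2, state the separation and lower bounds in §3, and give the learning curve in §4. Limitations are discussed in §5. Related work and all proofs are in the appendix.

## 2 Background

Let $X$ be uniform on $\{-1,1\}^d$ and let $Y=X_1$. All algorithms below treat the coordinates symmetrically, so the choice of the first one gives them no hint. The training data $Z_1,\dots,Z_n$ are independent copies of $Z=(X,Y)$.

The model is a two-layer diagonal linear network with weights $w=(u,v)\in\mathbb R^{2d}$. Its predictor and loss are
$$\beta=\tfrac12(u\odot u-v\odot v),\qquad \ell(w;(x,y))=l(y\langle\beta,x\rangle),\qquad l(m)=\log(1+e^{-m}).$$
Training always starts from the all-ones vector $w_1$, where $\beta=0$. Write $\mathrm R(w)$ for the expected loss and $\mathsf R_n(w)$ for the average training loss. We track the Euclidean norm $\|w\|$, together with the test error and loss gap
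$$\mathcal E(w)=\mathbf P\{Y\langle\beta,X\rangle\le0\},\qquad \Gamma(w)=\mathrm R(w)-\mathsf R_n(w).$$

### 2.1 Flooding and SoftAD

Given a threshold $\theta>0$ and mini-batches $B_t\subseteq\{1,\dots,n\}$, consider
$$w_{t+1}=w_t-\frac{\alpha}{|B_t|}\sum_{i\in B_t}\phi\big(\ell(w_t;Z_i)-\theta\big)\nabla\ell(w_t;Z_i).\tag{1}$$
*SoftAD of width $\sigma>0$* uses $\phi(x)=x/\sqrt{x^2+\sigma^2}$. The default of Holland and Nakatani is $\sigma=1$. For $\sigma=0$ we take $\phi=\operatorname{sign}$. With $|B_t|=1$ this is *Flooding* at the batch size used in their stationarity analysis, where it coincides with iFlood (Xie et al., 2022).

The margin at which the loss equals the threshold is
$$\tau=-\log(e^\theta-1).$$
It is positive exactly when $\theta<\log2$.

### 2.2 Links to the model norm

Let $\xi_i\in\{-1,1\}^d$ be the $i$th input multiplied by its label. Define the margin, residual and signed step of that example by
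$$m_i=\langle\beta,\xi_i\rangle,\qquad r_i=m_i-\tau,\qquad s_i=\frac{\alpha\,\phi(l(m_i)-\theta)}{1+e^{m_i}}.$$
Then (1) reads
$$u\leftarrow u\odot(1+a),\qquad v\leftarrow v\odot(1-a),\qquad a=\frac1{|B_t|}\sum_{i\in B_t}s_i\xi_i.\tag{2}$$

A single-example update multiplies every product $u_jv_j$ by $1-s_i^2$, whether it ascends or descends. Small products favor sparse predictors (Woodworth et al., 2020; Even et al., 2023). Under a hard switch, $|s_i|$ remains of order $\alpha$ near the threshold, so the shrinkage continues. Under a soft switch the steps can die out. Our task is to find where the shrinkage stops.

## 3 The cost of a soft switch

The lower bounds use only the direction and size of the updates.

**Definition 1.** A run of (1) is *$K$-soft* if at every step $\alpha\ge0$ and, for all $x$,
$$x\phi(x)\ge0,\qquad \alpha|\phi(x)|\le\min\{1,|x|\}/K.$$
The step size, truncator and batch may change at each step and may depend on all the data.

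SoftAD of width $\sigma\in(0,1]$ is $K$-soft with $K=\sigma/\alpha$. The upper bounds concern a more specific procedure.

**Definition 2.** An *epoch-wise run* uses fixed $\alpha$ and $\sigma$ and visits every example once per epoch, in any order. Given $d,n,\theta,\sigma$, a step size is *generic* if no single-example run, on any data set, ever produces a training loss exactly equal to $\theta$.

For $\theta\ne\log 2$, all but countably many step sizes are generic (Lemma 9).

Except in Proposition 4, we fix $\theta\in(0,\log2)$, take $d$ large enough in terms of $\theta$, and write $C$ for positive constants depending only on $\theta$.

### 3.1 Initial comparison with Flooding

**Proposition 3 (Flooding, logarithmic sample size).** *Let $64\log d\le n\le d^{1/8}$, and let $\alpha\le d^{-3}$ be generic. With probability at least $1-3/d$, every epoch-wise single-example run of Flooding satisfies*
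$$\|\beta(w_t)-\tau e_1\|_1\le d^{-1/4}\qquad\text{for all }t\ge C\alpha^{-2}\log d.$$
*At all these times, $\mathcal E(w_t)=0$, $|\Gamma(w_t)|\le2d^{-1/4}$ and $\|w_t\|^2\le2\tau+3d^{-1/4}$.*

For $\alpha$ of order $d^{-3}$, this takes polynomially many updates. The norm is asymptotically minimal, since any $w$ with $\mathsf R_n(w)\le\theta$ has $\|w\|^2\ge2\tau$.

**Proposition 4 (Soft switches, small steps).** *There is an absolute constant $\kappa>0$ with the following property. Let $\theta>0$, $K\ge4d$ and $1\le n\le\kappa d/(1+|\tau|)$. With probability at least $1-2e^{-\kappa d}$, every $K$-soft run satisfies, for all $t$,*
$$\mathcal E(w_t)\ge\tfrac12-32\sqrt{n/d},\qquad \mathrm R(w_t)\ge\log2-512\,n/d,\qquad\|w_t\|^2\ge d.$$
*If it is an epoch-wise run of SoftAD, with any batch size, then every training loss converges to $\theta$.*

Take $n=\lceil64\log d\rceil$ and run both methods with the same data, order, threshold and generic step size $\alpha\le d^{-3}$, using single-example updates. With high probability, their long-run behavior is as follows.

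| | Training loss | Test error | Loss gap | Squared norm |
|---|---|---|---|---|
| Flooding | $\theta+o(1)$ | $0$ | $o(1)$ | $2\tau+o(1)$ |
| SoftAD, $\sigma=1$ | $\theta$ | $\ge\frac12-o(1)$ | $\ge\log2-\theta-o(1)$ | $\ge d$ |

**Remark 5 (Relation to stationarity).** Here SoftAD concentrates the training losses perfectly, so it approaches the global minimum of its empirical objective. A stronger optimization guarantee for that objective would therefore not help.

The restriction on the step size is the usual one from smooth optimization. The smoothness constant $L_{\rm AD}$ of Holland and Nakatani is at least $\|\nabla\ell(w_1;Z)\|^2=d/2$ on any domain containing $w_1$. For their default truncator, Proposition 4 thus covers every $\alpha\le1/(8L_{\rm AD})$.

### 3.2 Larger steps and narrower switches

One can try to restore the oscillation by making $K$ much smaller than $d$. Updates may then overshoot the threshold by a large amount, and the weights need not stay near their initial values. A lower bound still holds.

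**Proposition 6 (Soft switches, unstable regime).** *There is $\kappa_\theta>0$ such that the following holds for $\log d\le K\le d^{1/10}$ and $n\le\kappa_\theta K\log d$. With probability at least $1-1/d$, every $K$-soft single-example run satisfies, for all $t$,*
$$\mathcal E(w_t)\ge\tfrac12-2d^{-1/3},\qquad \mathrm R(w_t)\ge\log2-2d^{-2/3},\qquad\|w_t\|^2\ge K/10.$$

**Remark 7 (What tuning must achieve).** For single-example SoftAD of width $\sigma\le 1$ to learn from polylogarithmically many examples, $\sigma/\alpha$ must be at most polylogarithmic. Its step size must then exceed the range of Proposition 4 by a factor $d/\operatorname{polylog}(d)$. Reshaping the truncator, reordering the data and stopping early cannot avoid the bound.

## 4 Exact learning curve

### 4.1 Overview of the regime

We now show that the order $K\log d$ is attained, by taking a small step size and a proportionally narrow switch. For $K=\sigma/\alpha$, put
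$$K_\theta=\frac{K}{(1-e^{-\theta})^2},\qquad n_*=\frac{K_\theta}{\tau}\log\frac dK.$$

**Proposition 8 (Learning curve of SoftAD).** *Fix $\nu>0$. Let $d\to\infty$ with generic $\alpha\le d^{-3}$ and*
$$K/\log d\to\infty,\qquad K\le d^{1/10},\qquad n/n_*\to\nu.$$
*On events of probability tending to one, every epoch-wise single-example run of SoftAD converges to a point $w_\infty$. Uniformly over these runs,*
$$\frac{\|w_\infty\|^2}{2K_\theta}\to1,\qquad \Gamma(w_\infty)\to l\big(\tau(1-1/\nu)_+\big)-\theta,\qquad
\mathcal E(w_\infty)\to\begin{cases}1/2&\text{if }\nu<1/2,\\0&\text{if }\nu>1/2.\end{cases}$$

### 4.2 Main findings

The following observations concern the regime of Proposition 8.

**Softness sets a floor on the norm.** The squared norm falls from $2d$ to about $2K_\theta$, where the interpolating solution becomes stable. Flooding continues down to about $2\tau$.

**Accuracy and loss have different thresholds.** Accuracy becomes asymptotically perfect beyond $n_*/2$ examples. The gap remains $\log2-\theta$ until $n_*$ and then decreases gradually. Between the two thresholds, the model classifies almost perfectly but has the test loss of the zero predictor.

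**The best threshold is explicit.** For a given $K$, minimizing $n_*$ amounts to maximizing $\tau/(1+e^\tau)^2$. The maximizer solves $2\tau=1+e^{-\tau}$, which gives $\theta\approx0.39$.

## 5 Limitations and concluding remarks

Our example does not contradict the experiments or the stationarity results of Holland and Nakatani. It shows that a theorem favoring SoftAD in accuracy, gap or norm needs further assumptions on the problem or the tuning.

We treat one architecture, one initialization and a one-sparse target, without momentum. The positive result for Flooding is for batch size one, and we make no claim about full-batch Flooding. The exponents $3$, $1/8$ and $1/10$ are not optimized, and we have not determined the sample complexity for every $K$.

We also do not claim that SoftAD fails at every step size. With steps of constant order, (2) resembles the Winnow algorithm (Littlestone, 1988), which is well suited to this problem. It remains open whether some natural problem separates the two methods after unrestricted step size tuning.

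## A Bibliographic notes

### A.1 Ascent-descent methods

Karakida et al. (2023) observed that an ascent step followed by a descent step acts as finite-difference gradient regularization. That local observation suggests the mechanism studied here. We follow the whole trajectory and derive its consequences for test performance.

### A.2 Diagonal networks

Woodworth et al. (2020) showed that the initialization scale moves gradient flow between $\ell_2$-like and $\ell_1$-like solutions. Even et al. (2023) described SGD as mirror descent with a shrinking effective initialization. Our coordinates $(c,\lambda)$ in §B.3 specialize their description to sign features. Their effective initialization depends on the trajectory, and our proofs determine it for ascent-descent rules. Sanyal et al. (2026) study how this shrinkage accumulates during oscillation at large learning rates.

HaoChen et al. (2021) proved that injected label noise gives sparse recovery from a large initialization; see also Li et al. (2022). Andriushchenko et al. (2023) argued that large steps have a similar effect by keeping the loss from converging. Proposition 3 is a counterpart that needs neither injected noise nor random sampling. Proposition 4 is in the spirit of lazy training (Chizat et al., 2019) and of lower bounds for rotation-invariant learners (Ng, 2004). Proposition 6 covers runs that leave the lazy regime.

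### A.3 Dynamical stability

Nacson et al. (2022) and Wu and Su (2023) connect stability to the norm in diagonal networks. Wu and Su show that linearly stable minima of SGD have Hessian trace at most $2/\alpha$, and deduce generalization upper bounds. The inequality $\|w_\infty\|^2\le2K_\theta$ below is an instance of that principle. We add convergence from an unstable start, the matching lower bound on the norm, and sharp sample thresholds. Ahn et al. (2023) prove a step size transition for a different feature learning problem.

## B Technical appendix

### B.1 Preliminaries

Let $\Xi$ be the $n\times d$ matrix with rows $\xi_i$. Its first column is all ones, and its other entries are independent uniform signs. Put $N=\|w\|^2/2$, so that $|m_i|\le\|\beta\|_1\le N$. Primes denote values after one update.

Since $l$ is decreasing and $1$-Lipschitz, every run we consider has $s_ir_i\le0$, and a $K$-soft run has
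$$|s_i|\le1/K,\qquad s_ir_i\le-Ks_i^2.\tag{3}$$
We also use $|2\operatorname{artanh}x-2x|\le|x|^3$ for $|x|\le1/2$.

**Lemma 9.** *If $\theta\ne\log2$, all but countably many step sizes are generic.*

*Proof.* Fix a data set and a finite sequence of indices. If $\sigma=0$, also prescribe the sign used at each step. Each resulting margin is a real-analytic function of $\alpha\in\mathbb R$ and equals $0\ne\tau$ at $\alpha=0$. It therefore equals $\tau$ at only countably many points. There are countably many choices to consider. ∎

**Lemma 10.** *If $\beta\ne0$ and $\|\beta\|_\infty\le\eta\|\beta\|$ with $\eta\le1/2$, then $|\mathcal E-1/2|\le2\eta$ and $\mathrm R\ge\log2-2\eta^2$. The lower bounds on $\mathcal E$ and $\mathrm R$ also hold at $\beta=0$.*

*Proof.* The case $\beta=0$ is immediate. Otherwise the test margin is $m=\beta_1+\sum_{j\ge2}\beta_j\epsilon_j$ with independent signs $\epsilon_j$. Its standard deviation $\varsigma$ is at least $\sqrt3\|\beta\|/2$. By the Berry–Esseen inequality, its distribution function is within $\varsigma^{-3}\sum_{j\ge2}|\beta_j|^3\le2\eta/\sqrt3$ of that of $\mathcal N(\beta_1,\varsigma^2)$. At zero, the latter is within $0.4\cdot2\eta/\sqrt3$ of $1/2$. This proves the first claim.

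For the second, write $l(m)=\log2+\log\cosh(m/2)-m/2$. By symmetry $|m|$ has the law of $|\sum_{j\ge1}\beta_j\epsilon_j|$, so the Khintchine inequality (Szarek, 1976) gives $\mathbf E|m|\ge\|\beta\|/\sqrt2$. With $x=\|\beta\|/(2\sqrt2)$, Jensen's inequality yields
$$\mathrm R\ge\log2+\log\cosh x-\sqrt2\,\eta x.$$
Finally, for $|b|\le1$ we have $\sup_x(bx-\log\cosh x)=\sum_{k\ge1}b^{2k}/(2k(2k-1))\le b^2$. ∎

### B.2 Small steps with arbitrary batches

*Proof of Proposition 4.* The smallest singular value of a $(d-1)\times n$ matrix of independent signs is at least $\sqrt{d-1}-C_0(\sqrt n+x)$ with probability at least $1-2e^{-x^2}$, where $C_0$ is absolute (Vershynin, 2018, Theorem 4.6.1). Taking $\kappa\le2^{-10}$ small enough, we may therefore assume that $\|\Xi^\top\omega\|^2\ge d\|\omega\|^2/2$ for all $\omega\in\mathbb R^n$.

By (2) and (3), the weights stay positive. Put $c_j=u_jv_j\le1$ and $h_j=\log(u_j/v_j)$, so that $\beta_j=c_j\sinh h_j$. Define
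$$W=\tfrac12\|u-v\|^2=\sum_jc_j(\cosh h_j-1).$$
Then $N\le W+d$. Let bars denote batch averages. Let $S$ be the sum of $\overline{s^2}$ over past steps, and let $\omega_i$ be the sum of $2s_i/|B_t|$ over past steps that used example $i$.

We prove by induction that $N\le2d$ and $S\le1/4$. This holds initially. At any step that starts with $N\le2d$, we have $\|a\|_\infty^2\le\overline{s^2}$, and (2) and (3) give
$$W'-W\le2\,\overline{sm}+2N\,\overline{s^2}\le2\tau\bar s-K\,\overline{s^2}.$$
If the hypothesis holds up to time $t$, then at time $t+1$ we have $S\le1/4+K^{-2}\le1/2$ and
$$W+KS\le|\tau|\,\|\omega\|_1.\tag{4}$$

In particular $c_j\ge1-S\ge1/2$. Each step adds $2\operatorname{artanh}a_j$ to $h_j$. Hence $h=\Xi^\top\omega+e$, where
$$\|e\|_\infty\le S/K\le|\tau|\|\omega\|_1/K^2.$$
Since $|\tau|\sqrt n/K^2\le1/5$, it follows that
$$\|h\|_\infty\le2\|\omega\|_1,\qquad\|h\|\ge\tfrac12\sqrt{d/n}\,\|\omega\|_1.\tag{5}$$
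Thus $W\ge\|h\|^2/4\ge d\|\omega\|_1^2/(16n)$. Comparing with (4) gives $\|\omega\|_1\le16|\tau|n/d\le16\kappa$. As $|\tau|\le\kappa d$, (4) now gives $W+KS\le d$, which closes the induction.

At all times, then, $\|h\|_\infty\le1$ and $|h_j|/2\le|\beta_j|\le2|h_j|$. By (5), Lemma 10 applies with $\eta=16\sqrt{n/d}$. Also $\|w\|^2\ge2\sum_jc_j\ge d$.

For an epoch-wise run of SoftAD, boundedness of $S$ shows that the signed steps of visited examples tend to zero. The margins are bounded, and $s_i$ is a fixed continuous function of $m_i$ that vanishes only at $\tau$. So the visited margins tend to $\tau$. The movement within an epoch also tends to zero, and hence all margins tend to $\tau$. ∎

### B.3 Single-example dynamics

From now on $|B_t|=1$ and $n\le d^{1/8}$. We write $s$ for the signed step of the visited example $i$. By (2), every iterate is a *state* of the form
$$u_j^2=ce^{h_j},\qquad v_j^2=ce^{-h_j},\qquad h=\Xi^\top\lambda,$$
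with $c\in(0,1]$ and $\lambda\in\mathbb R^n$. Initially $(c,\lambda)=(1,0)$. An update changes only
$$c'=c(1-s^2),\qquad\lambda_i'=\lambda_i+2\operatorname{artanh}s.$$
In these coordinates $\beta_j=c\sinh h_j$ and $N=c\sum_j\cosh h_j\ge cd$. Put
$$H=h_1=\sum_i\lambda_i,\qquad D_c(\lambda)=N-\tau H.$$
Expanding (2) gives $N'=(1+s^2)N+2sm_i$ and $\|\beta'-\beta\|_1\le3|s|N$. Consequently,
$$\big|D_{c'}(\lambda')-D_c(\lambda)-2sr_i-s^2N\big|\le\tau|s|^3.\tag{6}$$

Let $\zeta_j=n^{-1}\sum_i\xi_{ij}$. We use two events:

- **(A1)** $\big|d^{-1}\sum_j\prod_{i\in I}\xi_{ij}\big|\le d^{-2/5}$ for every nonempty $I\subseteq\{1,\dots,n\}$.
- **(A2)** $|\zeta_j|\le2\sqrt{(\log d)/n}$ for every $j\ge2$.

By Hoeffding's inequality and a union bound, their failure probabilities are at most $2^{n+1}\exp(-d^{1/5}/3)\le1/d$ and $2/d$ respectively. Applying (A1) to pairs gives
$$\big|\|h\|^2-d\|\lambda\|^2\big|\le nd^{3/5}\|\lambda\|^2.\tag{7}$$
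In particular $\|h\|^2\ge d\|\lambda\|^2/2$, and so
$$\|\lambda\|_1\le\sqrt{2n}\,\|h\|_\infty\le\sqrt{2n}\log(2N/c).\tag{8}$$

**Lemma 11 (Confinement).** *Assume (A1). Let a state satisfy $\|\lambda\|_\infty\le M\le1$, where $nM\le\frac1{10}\log d$. Then for all $i$,*
$$|m_i/N-\tanh\lambda_i|\le M/8,\qquad N\le cd\,\big(e^{nM^2/2}+d^{-3/10}\big).$$
*If also $NM\ge4\tau$ and $|s|\le M/6$, then $\|\lambda'\|_\infty\le M$.*

*Proof.* We use the standard Fourier argument for small-bias sets (Naor and Naor, 1993; Kushilevitz and Mansour, 1993). By (A1), the average of a function on $\{-1,1\}^n$ over the columns of $\Xi$ differs from its uniform mean by at most $d^{-2/5}$ times the $\ell_1$ norm of its Fourier coefficients.

That norm is submultiplicative. For the functions $\cosh\langle\lambda,z\rangle$ and $z_i\sinh\langle\lambda,z\rangle$, it is therefore at most $\cosh\|\lambda\|_1$ and $\sinh\|\lambda\|_1$. Their uniform means are $\Pi=\prod_k\cosh\lambda_k\le e^{nM^2/2}$ and $\Pi\tanh\lambda_i$. Their column averages are $N/(cd)$ and $m_i/(cd)$. This gives the bound on $N$, and also
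$$|m_i-N\tanh\lambda_i|\le2cd\cdot d^{-2/5}\sinh(nM)\le2Nd^{-3/10}nM\le NM/8.$$

For the last claim, the visited coordinate moves by at most $M/2$, so only the case $|\lambda_i|>M/2$ matters. If $\lambda_i>M/2$, then $m_i\ge N(\tanh(M/2)-M/8)\ge NM/4\ge\tau$, so $s\le0$. If $\lambda_i<-M/2$, then $m_i<0$, so $s\ge0$. ∎

*Proof of Proposition 6.* Assume (A1). Set $A=\max\{6,80\tau\}$, $M=A/K$ and $\kappa_\theta=1/(2A^2)$. Since $K\ge\log d$,
$$M\le1,\qquad nM\le\tfrac1{10}\log d,\qquad nM^2\le\tfrac12,\qquad2\tau nM\le K/4.$$
By Lemma 11, any state with $\|\lambda\|_\infty\le M$ has $N\le2cd$.

We prove by induction that $\|\lambda\|_\infty\le M$ and $cd\ge K/20$. Suppose this holds up to time $t$. Then $NM\ge4\tau$ and $|s|\le M/6$, so Lemma 11 gives the first bound at time $t+1$.

For the second bound we may assume $c_{t+1}d\le K/4$. Let $t_0$ be the first time at which $cd\le K/4$. Then $c_{t_0}d\ge(1-K^{-2})K/4\ge K/5$. From $t_0$ to $t+1$ we have $N\le K/2$. By (3) and (6), each step in this interval lowers $D_c(\lambda)$ by at least $Ks^2$. Summing over these steps,
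$$K\sum s^2\le N_{t_0}+\tau|H_{t+1}-H_{t_0}|\le K/2+2\tau nM\le3K/4.$$
Hence $c_{t+1}\ge c_{t_0}/4$, which closes the induction.

At all times we now have $\|w\|^2\ge2cd\ge K/10$, together with
$$\|\beta\|_\infty\le c\sinh\|\lambda\|_1\le c\,d^{1/10}\|\lambda\|_1,\qquad\|\beta\|\ge c\|h\|\ge c\sqrt{d/(2n)}\,\|\lambda\|_1.$$
Lemma 10 applies with $\eta=d^{-1/3}$. ∎

### B.4 Tracking the interpolating states

From now on, assume (A1), (A2) and $n\ge64\log d$, so that $|\zeta_j|\le1/4$ for $j\ge2$. Write $\varrho=\max_i|r_i|$.

**Lemma 12 (Near-interpolation).** *Suppose a state has either $\varrho=0$, or $\varrho\le\tau/2$ and $N\le d^2$. Then*
$$\|\beta-\tau e_1\|_1\le C\big(\varrho\sqrt n\log d+d\sqrt c\big).$$

*Proof.* Put $b=\sum_{j\ge2}|\beta_j|$ and $q=\sum_{j\ge2}\beta_j\zeta_j$, so that $|q|\le b/4$. The average margin is $\beta_1+q$. Hence $|\beta_1+q-\tau|\le\varrho$ and
$$\sum_{j\ge2}h_j\beta_j=\sum_i\lambda_i(m_i-\beta_1)\le Hq+2\varrho\|\lambda\|_1.$$

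Let $\bar H=\log(1+4\tau/c)$. If $q\le0$, then $\beta_1>0$, so $Hq\le0$. If $q>0$, then $\beta_1\le2\tau$, so $H\le\bar H$. In both cases $Hq\le\bar Hb/4$.

Every product $h_j\beta_j$ is nonnegative, and a coordinate with $|h_j|<\bar H/2$ has $|\beta_j|\le ce^{\bar H/2}\le C\sqrt c$. Therefore
$$\tfrac12\bar H\,(b-Cd\sqrt c)\le\tfrac14\bar Hb+2\varrho\|\lambda\|_1.$$
If $N\le d^2$, then (8) gives $\|\lambda\|_1\le C\bar H\sqrt n\log d$. If $\varrho=0$, the last term vanishes. Either way we obtain the required bound on $b$. Finally, $|\beta_1-\tau|\le\varrho+b/4$. ∎

The function $D_c$ has gradient $(r_1,\dots,r_n)$ and is $(cd/2)$-strongly convex by (7). Its minimizer defines the unique state $w^c$ of scale $c$ with all margins equal to $\tau$. We mark the quantities of this state by a superscript $c$. Every state has $\|\beta\|_1\le N\le\|\beta\|_1+cd$, so Lemma 12 gives
$$N^c\le\tau+Cd\sqrt c.\tag{9}$$

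Let $D^*(c)=\min_\lambda D_c(\lambda)$. Our potential is
$$\Psi=D_c(\lambda)-D^*(c)\ge0.$$
As a minimum of affine functions of $c$, the function $D^*$ is concave, with supergradient $N^c/c$. Thus $N^c/c$ is nonincreasing in $c$, and
$$s^2N^c\le D^*(c)-D^*(c')\le\frac{s^2N^{c'}}{1-s^2}.$$
Combining this with (6),
$$s^2\big(N+N^c-\tau|s|\big)\le\Psi'-\Psi-2sr_i\le s^2\Big(N+\frac{N^{c'}}{1-s^2}+\tau|s|\Big).\tag{10}$$

The potential $\Psi$ is the Bregman divergence of $D_c$ from its minimizer. Applying $e^x-e^y-e^y(x-y)\ge(e^{x/2}-e^{y/2})^2$ to each exponential gives
$$\Psi\ge\tfrac12\|w-w^c\|^2.\tag{11}$$
Also $\varrho\le\|\beta-\beta^c\|_1\le\frac12\|w-w^c\|\,\|w+w^c\|$. Together with (9), this shows that
$$\Psi\le2\quad\Longrightarrow\quad N\le Cd\ \text{ and }\ \varrho\le C\sqrt{d\Psi}.\tag{12}$$

**Lemma 13 (Tracking).** *Let $\alpha\le d^{-3}$ and $0\le\sigma\le d^{-2}$, and put $t_1=\lceil d^2/\alpha\rceil$. Every epoch-wise single-example run has $c\ge1/2$ up to time $t_1$. At all times $t\ge t_1$,*
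$$\Psi\le2d^{-5/3},\qquad\varrho\le Cd^{-1/3},\qquad N\le Cd.$$

*Proof.* Put $\varrho_0=d^{-7/4}$.

*Small residuals imply a small potential.* We claim that
$$\Psi\le2\ \text{ and }\ \varrho\le\varrho_0\quad\Longrightarrow\quad\Psi\le\tfrac12d^{-5/3}.\tag{13}$$
Let $\delta=\varrho_0\sqrt n\log d$, which is $o(d^{-5/3})$. If $c\ge d^{-6}$, then convexity, (8), (9) and (12) give $\Psi\le\varrho\|\lambda-\lambda^c\|_1\le C\delta$.

If $c<d^{-6}$, Lemma 12 puts both $\beta$ and $\beta^c$ within $C\delta$ of $\tau e_1$ in $\ell_1$. Hence $|N-N^c|\le C\delta$. Since $H=\operatorname{arsinh}(\beta_1/c)$ has derivative at most $1/\beta_1$ for $\beta_1>0$, also $|H-H^c|\le C\delta$. So $\Psi\le C\delta$ again, which proves (13).

*One epoch.* Suppose an epoch starts with $\Psi\le1$ and $\varrho\le33\tau$. As long as $\Psi\le2$, (9), (10) and (12) give
$$\Psi'-\Psi\le-2|s||r_i|+Cd\alpha^2.$$
We have $dn\alpha\le d^{-15/8}=o(\varrho_0)$. During the epoch, $\Psi$ therefore rises by at most $o(\alpha\varrho_0)$, and every margin moves by $o(\varrho_0)$.

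If $\varrho>\varrho_0$ at the start, the example with the largest residual has $\varrho_0/2\le|r_i|\le34\tau$ when visited. Then $|l(m_i)-\theta|\ge\varrho_0/C\ge\sigma$, so $|s|\ge\alpha/C$. The epoch thus lowers $\Psi$ by at least $\alpha\varrho_0/C$. If instead $\varrho\le\varrho_0$, then by (13) the epoch ends with $\Psi\le d^{-5/3}$.

By (12), $\Psi\le d^{-5/3}$ implies $\varrho\le33\tau$. So once an epoch starts with $\Psi\le d^{-5/3}$, every later epoch does too, and the three asserted bounds hold from then on.

*The initial phase.* Up to time $t_1$ we have $c\ge1-t_1\alpha^2\ge1/2$, and so $N\ge d/2$. Lemma 11 with $M=8\tau/d$ gives $\|\lambda\|_\infty\le M$ throughout this period. It also gives $N\le2d$ and $|m_i|\le2NM\le32\tau$, so $\varrho\le33\tau$.

By strong convexity, initially $\Psi\le n\tau^2/d\le1$. Each epoch that starts with $\Psi>d^{-5/3}$ lowers $\Psi$ by at least $\alpha\varrho_0/C$. An epoch therefore starts with $\Psi\le d^{-5/3}$ within $Cn^2/(d\alpha\varrho_0)\le Cd/\alpha<t_1$ steps. ∎

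*Proof of Proposition 3.* By genericity, the sign in (1) is never zero. After time $t_1$, Lemma 13 gives $|s|=\alpha/(1+e^{m_i})\ge\alpha/C$. Hence
$$c_t\le\exp\big(-\alpha^2(t-t_1)/C\big).$$
Since $t_1\le\alpha^{-2}$, we have $c_t\le d^{-6}$ for all $t\ge C\alpha^{-2}\log d$. Lemmas 12 and 13 then give
$$\|\beta-\tau e_1\|_1\le C\big(d^{-1/3+1/16}\log d+d^{-2}\big)\le d^{-1/4}.$$
Every training or test margin is thus within $d^{-1/4}$ of $\tau$. This proves the claims about $\mathcal E$ and $\Gamma$. The norm bound follows from $N\le\|\beta\|_1+cd$. ∎

### B.5 The learning curve

*Proof of Proposition 8.* The hypotheses give $\log^2d\ll n\le d^{1/8}$ and $\sigma\le d^{-2}$, so Lemma 13 applies. All $o(1)$ terms refer to $d\to\infty$ and are uniform over runs and times.

*Step 1: a lower bound on the norm.* We have $|l'(\tau)|=1/(1+e^\tau)=1-e^{-\theta}$. From time $t_1$ on, $\varrho=o(1)$, so $|s|\le(1+o(1))|r_i|/K_\theta$. Therefore
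$$2sr_i\le-(2-o(1))K_\theta s^2.$$

Fix $\gamma\in(0,1/2)$ and suppose $N^{c_t}<(1-\gamma)K_\theta$. Let $t_0$ be the start of the longest interval of times ending at $t$ on which this inequality holds. Then $t_0>t_1$, because $N^c\ge cd\ge d/2$ up to time $t_1$.

On this interval, (11) gives $N\le(1-\gamma+o(1))K_\theta$. By (10), each step between $t_0$ and $t$ lowers $\Psi$ by at least $\gamma K_\theta s^2$. Since $\Psi\le2d^{-5/3}$, these steps have $\sum s^2=o(1)$. Including the preceding step, we get $c_t/c_{t_0-1}=1-o(1)$. Monotonicity of $N^c/c$ now gives
$$N^{c_t}\ge\frac{c_t}{c_{t_0-1}}N^{c_{t_0-1}}\ge(1-2\gamma)K_\theta.$$
As $\gamma$ was arbitrary, $N^{c_t}\ge(1-o(1))K_\theta$ at all times. Since $K_\theta\to\infty$, (9) also gives $c_t\ge d^{-2}$.

*Step 2: convergence and an upper bound on the norm.* Fix $d$ and let $t\to\infty$. The scales decrease to some $c_\infty>0$, so $\sum s^2<\infty$. As at the end of §B.2, all residuals tend to zero. Strong convexity and continuity of $c\mapsto w^c$ give $\Psi_t\to0$ and $w_t\to w_\infty=w^{c_\infty}$. Write $N_\infty=N^{c_\infty}$.

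By genericity $s\ne0$ at every step, and $r_i/s\to-K_\theta$ along the run. So (10) gives
$$(\Psi_{t+1}-\Psi_t)/s^2\to2(N_\infty-K_\theta).$$
If $N_\infty>K_\theta$, the nonnegative sequence $\Psi_t$ would eventually increase strictly, contradicting $\Psi_t\to0$. With Step 1, this proves $N_\infty=(1+o(1))K_\theta$.

*Step 3: the irrelevant coordinates.* Define
$$F(x)=\min\Big\{\sum_{j\ge2}\big(\cosh(\Xi^\top\lambda)_j-1\big):\ \sum_i\lambda_i=x\Big\}.$$
This function is convex and even. Put $L=4\log d$. We claim that, with probability tending to one,
$$F(x)=(1+o(1))\frac{dx^2}{2n}\qquad\text{uniformly for }|x|\le L.\tag{14}$$

By (7) and $h_1^2\le n\|\lambda\|^2$, every $\lambda$ satisfies
$$\sum_{j\ge2}(\cosh h_j-1)\ge\tfrac12\sum_{j\ge2}h_j^2=(1+o(1))\tfrac d2\|\lambda\|^2.\tag{15}$$
Since $\|\lambda\|^2\ge x^2/n$, this gives the lower bound in (14).

For the upper bound take $\lambda=(x/n)\mathbf 1$, so that $h_j=x\zeta_j$. As $(\cosh y-1)/y^2$ increases with $|y|$, it suffices to treat $x=L$. By (15), the quadratic terms sum to $(1+o(1))dL^2/(2n)$. Each remainder $\cosh(L\zeta_j)-1-L^2\zeta_j^2/2$ is nonnegative and has mean at most
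$$e^{L^2/(2n)}-1-L^2/(2n)=o(L^2/n).$$
Markov's inequality completes the proof of (14).

*Step 4: the relevant coordinate.* Let $c,\lambda,H,\beta$ now refer to $w_\infty$. Then $H$ minimizes $c\cosh x+cF(x)-\tau x$, and $\lambda$ attains $F(H)$. Evenness gives $H\ge0$. Moreover $H\ne0$, since otherwise $\lambda=0$, which does not interpolate. Optimality gives
$$\tau-\beta_1\in c\,\partial F(H).$$
In particular $0<\beta_1\le\tau$. With $c\ge d^{-2}$, this yields $H\le3\log d$.

A subgradient of $F$ at $H$ lies between the secant slopes over $[(1-\gamma)H,H]$ and $[H,(1+\gamma)H]$. Applying (14) and letting $\gamma\to0$ slowly, we obtain
$$\tau-\beta_1=(1+o(1))\,cdH/n.$$
Also $N_\infty=c\cosh H+c(d-1)+cF(H)=(1+o(1))cd+O(1)$, so $cd=(1+o(1))K_\theta$. Put $\Lambda=\log(d/K)$. Then
$$c=e^{-\Lambda+O(1)},\qquad\tau-\beta_1=(1+o(1))\frac{\tau H}{\nu\Lambda}.$$

Since $\beta_1\le\tau$, every subsequential limit of $H/\Lambda$ is at most $1$. If such a limit is below $1$, then $\beta_1\to0$ along the subsequence, so the limit equals $\nu$. If it equals $1$, then $\beta_1\to\tau(1-1/\nu)$, which forces $\nu\ge1$. Hence
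$$H/\Lambda\to\min\{\nu,1\},\qquad\beta_1\to\tau(1-1/\nu)_+.$$

*Step 5: test performance.* By (14) and (15), $\|\lambda\|^2\le(1+o(1))H^2/n$. Therefore
$$\|\lambda-(H/n)\mathbf 1\|_1^2\le n\big(\|\lambda\|^2-H^2/n\big)=o(H^2).$$
With (A2), this gives $\max_{j\ge2}|h_j|=o(\log d)$. So $|\beta_j|=c|h_j|\,d^{o(1)}$ uniformly for $j\ge2$. Using (15), $H\asymp\log d$ and $n\asymp K\log d$, we find
$$\Big(\sum_{j\ge2}\beta_j^2\Big)^{1/2}=c\,e^{(1/2+o(1))\Lambda}\to0,\qquad\beta_1=c\,e^{(\min\{\nu,1\}+o(1))\Lambda}.$$

If $\nu<1/2$, then $\|\beta\|_\infty/\|\beta\|\to0$, and Lemma 10 gives $\mathcal E\to1/2$. If $\nu>1/2$, the mean of the test margin dominates its standard deviation, and Chebyshev's inequality gives $\mathcal E\to0$. For every $\nu$, the Lipschitz property of $l$ gives $\mathrm R(w_\infty)=l(\beta_1)+o(1)$, while $\mathsf R_n(w_\infty)=\theta$. This proves the formula for the gap. ∎
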